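# Polynomial-Time Recovery of Moment-Separated Wasserstein Discriminative Subspaces under Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the subspace sought by Wasserstein Discriminant Analysis (WDA) can be computed from high-dimensional samples. Suppose that a $p$-dimensional subspace of $\mathbb R^d$ preserves the Wasserstein distances between the classes. Suppose also that each of its directions separates two classes by a fixed margin in a moment of order at most $k$, and that sufficiently many directional moments are bounded. The other coordinates may otherwise have any law and may depend on the discriminative ones in any way. For fixed $p$, $k\ge2$ and $\delta>0$, we give an eigensolver-based algorithm that recovers the subspace in polynomial time from $d^{k/2+\delta}$ samples, without an initial guess. The exponent $k/2$ matches the known low-degree lower bound for independent Gaussian noise. For subexponential classes, we also give an approximation guarantee when the subspace only nearly preserves the distances.

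## 1 Introduction

Wasserstein Discriminant Analysis (WDA) [5] builds Fisher's scatter matrices from optimal transport plans, so that it can find discriminative directions that the class means do not reveal. Liu, Cai, Chen and Li [11] gave a ratio trace formulation of WDA and solved it by a self-consistent field (SCF) iteration. Their convergence theorem needs a spectral gap that dominates the Lipschitz constants of the scatter matrices. It does not identify the limit or bound the number of samples. Roh, Bai and Li [17] later observed that existing solvers can stop at non-global optima. This leaves a basic question: if a projection retains all of the transport between the classes, can it be found efficiently?

Without a limit on computation, maximizing the projected Wasserstein distance avoids the curse of dimensionality in the spiked transport model, whose noise is independent of the signal [14]. Similar statistical results hold for spiked transport maps, where independence is not assumed [4, 8]. Efficient methods find stationary points [10] or solve convex relaxations [12, 15]. Hardness results [4, 14] indicate that some further parameter must be bounded. We bound the order $k$ of the moments that separate the classes.

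Algorithms that find hidden subspaces from moments make structural assumptions on the noise. Vempala and Xiao [21] assume that it is independent of the signal. Damian, Lee and Bruna [1] attain the sample size $d^{k/2}$ for Gaussian covariates, and [9] treats spherically invariant ones. For log-concave covariates, Diakonikolas, Kane and Ma [3] find a small subspace that captures moment discrepancies. With general dependent noise, the discrepancies need not be concentrated on any small subspace.

This paper makes three contributions, all with the number of classes and $p$ fixed.

1. Under a moment bound and a fixed separation margin at order $k$, we recover a distance-preserving subspace in polynomial time from $d^{k/2+\delta}$ samples, with arbitrarily dependent noise (Theorem 1 and Corollary 1).
2. For $p=1$, we show under the same assumptions that a constant number of eigendecompositions, followed by a search in constant dimension, gives any fixed accuracy (Theorem 2).
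3. For subexponential classes, we give a polynomial-time approximation that needs no separation margin. Its error is controlled by the transport cost that the best projection loses (Theorem 3).

Our algorithms are not the iteration of [11], and the criterion they maximize is the unregularized between-class term of WDA, not the ratio.

Three ideas come from earlier work. Király et al. [7] treat the subspace on which distributions agree as a common zero set of polynomials. The matrix U-statistic below is the monomial version of the Hermite statistic in [1]. Rank-one rescaling goes back to Shor's space dilation [19]. The new steps are a one-sided spectral bound that holds without control of the noise spectrum, and a rescaling procedure that removes the large moment differences caused by dependence.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. $\mathbb O^{d\times p}$ is the set of matrices with orthonormal columns, and $\Pi_W$ is the orthogonal projector onto $W$. The sine of the largest canonical angle between two ranges is $\|\sin\Theta(P,Q)\|$. Eigenvalues are listed in decreasing order. Constants $C$ never depend on the dimension or the sample size.

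## 2 Methodology

### 2.1 Background

Let $X^c\sim\mu_c$, $c=1,\dots,N_c$, be the classes, and let $P^T\mu_c$ be the law of $P^TX^c$. Without regularization, the population between-class term of WDA is
$$J_b(P)=\sum_{c<c'}W_2^2(P^T\mu_c,P^T\mu_{c'}),\qquad P\in\mathbb O^{d\times p}.$$
A projection cannot increase $W_2$. We call $P^*$ *lossless* if
$$J_b(P^*)=\sum_{c<c'}W_2^2(\mu_c,\mu_{c'}).\tag{1}$$

For example, let $\mu_1$ have finite second moments, let $\varphi$ be convex and differentiable on $\mathbb R^p$, and let $\mu_2$ be the image of $\mu_1$ under
$$x\mapsto x+P^*\big(\nabla\varphi(P^{*T}x)-P^{*T}x\big).$$
If $\mu_2$ has finite second moments, then $P^*$ is lossless. These are the spiked maps of [4, 8]. The model of [14] also satisfies (1).

To see the effect of dependence, take independent standard Gaussians $S\in\mathbb R$ and $g\in\mathbb R^{d-1}$. Put $N=(2+\operatorname{sign}S)g$, $X^1=(S,N)$ and $X^2=(2S,N)$. The first axis is lossless. Yet the difference of third moments contains a nonzero multiple of $e_1\otimes I_{d-1}$. It involves every coordinate and has Frobenius norm of order $\sqrt d$.

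### 2.2 The Rescaled Eigensolver Approach

Consider two classes with labels $y_i=\pm1$, and let $t_{il}$ be the entries of the WDA transport plans. The marginal constraints cancel the second moments in the scatter matrices of [11], leaving
$$2C_b-C_w=2\sum_{i,l}y_iy_l\,t_{il}\,x_ix_l^T .$$
Up to row and column scalings, $t_{il}=\exp(2\lambda x_i^TPP^Tx_l)$. We use the monomials in the expansion of this kernel as weights.

A *batch* consists of $n$ fresh samples from each class. For each pair $c<c'$, draw independent uniform signs $y_1,\dots,y_n$. Let $x_i$ be the $i$th sample of class $c$ if $y_i=1$, and of class $c'$ otherwise. For $G\in\mathbb R^{d\times m}$, put $z_i=G^Tx_i$ and
$$\widehat A(G)=\sum_{c<c'}\sum_{j=1}^k\frac1{n(n-1)}\sum_{i\ne l}y_iy_l\,(z_i^Tz_l)^{j-1}z_iz_l^T.\tag{2}$$

As in an SCF iteration, the leading eigenvectors of $\widehat A(G)$ determine the next $G$. We use them both to shrink directions and to reduce the dimension. Given $\delta\in(0,1)$, set
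$$\eta=\frac\delta3,\quad \epsilon=\sqrt{\frac{\eta}{100p}},\quad b=\big\lceil4pk^2(2/\epsilon)^{2k}\big\rceil,\quad H=\lceil12p\log n\rceil,\quad R=\lceil1/\eta\rceil .$$

**Algorithm 1** Rescaling tree

*Input:* $U\in\mathbb O^{d\times m}$ and $H$ batches.

1. Take $L=I_m$ as the root.
2. At each node $L$ of depth $t<H$, compute $\widehat A(UL)$ on batch $t+1$. Let $Y$ be the span of its $\min(b,m)$ leading eigenvectors.
3. For each $h$ in an $\epsilon$-net of the unit sphere of $Y$, create the child $L(I-\frac12hh^T)$.
4. Return all nodes, each with the vectors $h$ on its path.

**Algorithm 2** Subspace recovery

1. Start with $\mathcal U=\{I_d\}$.
2. Repeat $R$ times:
   - For each $U\in\mathcal U$, with $m$ columns, run Algorithm 1.
   - For each node $L$, compute $\widehat A(UL)$ on one more batch. Let $Q$ be an orthonormal basis for the span of its $\lfloor mn^{-\eta}\rfloor$ leading eigenvectors and the vectors $h$ of the node.
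   - Replace $\mathcal U$ by the set of all resulting $UQ$ with at least $p$ columns.
3. For each $U\in\mathcal U$, run Algorithm 1 again. For each node $L$, output $UQ$, where $Q$ holds eigenvectors for the $p$ smallest eigenvalues of $LL^T$. If there is no output, return any element of $\mathbb O^{d\times p}$.

Branches at the same round and depth share a batch, so $O(\log n)$ batches are used. We count real arithmetic operations and charge $O(m^3)$ for an eigendecomposition. For $d\le n$, forming and diagonalizing (2) costs $O(n^2d)$. A node has at most $(3/\epsilon)^b$ children, so each tree has $n^{O(1)}$ nodes. Since $R$ is constant, the list has size $n^{O(1)}$ and the total time is polynomial. The exponent depends on $k,p,\delta$ and is large.

## 3 Analysis

We first state a recovery theorem that does not need losslessness, and then apply it to WDA. Proofs follow the references.

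### 3.1 Recovery under Dependent Noise

Fix $k\ge2$ and $\gamma>0$, and let $\mathcal V$ be the range of $P^*\in\mathbb O^{d\times p}$. We use the following assumptions.

**A1:** $\mathbb E|u^TX^c|^q\le1$ for every class $c$ and unit vector $u$.

**A2:** For $z\in\mathcal V^\perp$ and $j\le k$, the moment $\mathbb E(z^TX^c)^j$ is the same for all classes.

**A3:** For every unit $v\in\mathcal V$ there are $c,c'$ and $j\le k$ such that
$$|\mathbb E(v^TX^c)^j-\mathbb E(v^TX^{c'})^j|\ge\gamma.$$

The constant $1$ in A1 fixes the scale. Assumption A2 holds whenever the classes arise from one distribution by moving points parallel to $\mathcal V$, by any mechanism. For $p=1$, A3 holds for some $k$ and $\gamma$ whenever two projected classes differ and are determined by their moments.

**Theorem 1. (Recovery)** *Fix $k\ge2$, $p$, $N_c$, $\gamma>0$ and $\delta\in(0,1)$. There are $q=q(k,\delta)$ and $n_0$, independent of $d$, with the following property. Under **A1**–**A3** and for $n\ge n_0$, with probability at least $1-n^{-\delta/10}$, the list returned by Algorithm 2 contains $P$ with*
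$$\|\sin\Theta(P,P^*)\|\le n^{\delta}\Big(\frac{d^{k/2}}n\Big)^{1/(2k)}.$$
*The algorithm uses $O(n\log n)$ samples and polynomial time.*

If $n\ge d^{k/2+\delta'}$ for some fixed $\delta'>0$, a small enough $\delta$ makes this error a negative power of $n$.

### 3.2 Analysis for Supervised WDA

Optimal transport selects a good member of the list. Define the *score* of $P$ as the median of the empirical values of $J_b(P)$ over $\lceil\log^2n\rceil$ further batches. Let $\widehat P$ have the largest score.

**Corollary 1.** *In the setting of Theorem 1, assume **A1**, **A3** and (1). Then $\mathcal V$ is the unique subspace maximizing $J_b$. Put*
$$e_n=n^\delta\Big[\big(d^{k/2}/n\big)^{1/(2k)}+n^{-1/\max(p,4)}\Big].$$
*With probability at least $1-2n^{-\delta/10}$,*
$$J_b(\widehat P)\ge\max_PJ_b(P)-Ce_n,\qquad \|\sin\Theta(\widehat P,P^*)\|^2\le Ce_n,$$
*and the score of $\widehat P$ is within $Ce_n$ of $\sum_{c<c'}W_2^2(\mu_c,\mu_{c'})$.*

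For two classes satisfying these assumptions, the score therefore estimates the full $d$-dimensional squared Wasserstein distance in polynomial time, at a rate whose exponent does not depend on $d$.

For one discriminative direction, the tree is unnecessary at fixed accuracy.

**Theorem 2. (One Direction)** *Fix $k\ge2$, $N_c$, $\gamma$, $\delta\in(0,1)$ and $\alpha>0$. Assume **A1**–**A3** with $p=1$ and $q=q(k,\delta)$, and let $n^{1-\delta}\ge d^{k/2}$. There is a constant $b'$ with the following property. Starting from $U=I_d$, repeat $R$ times, on fresh batches, the update $U\leftarrow UQ$, where $U$ has $m$ columns and $Q$ holds the $\min\{m,\max(b',\lfloor mn^{-\eta}\rfloor)\}$ leading eigenvectors of $\widehat A(U)$. The final $U$ has at most $b'$ columns and, with probability tending to one as $n\to\infty$,*
$$|(I-UU^T)P^*|\le\alpha.$$
*If (1) holds, scoring an $\alpha$-net of the unit sphere in the range of $U$ gives $\|\sin\Theta(\widehat P,P^*)\|^2\le C\alpha$. The total time is $O(n^2d)$.*

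**The exponent $k/2$.** Choose $\chi:\mathbb R\to[-1,1]$ that is orthogonal under $N(0,1)$ to all polynomials of degree below $k$, but not to $t^k$. Consider two classes with densities $1\pm\chi(v^Tx)$ relative to $N(0,I_d)$. After a constant rescaling they satisfy A1–A3 and (1), with $p=1$.

This is a single-index model with generative exponent $k$. For uniformly random $v$ and $n=O(d^{k/2-\delta})$, polynomials of degree $O(\log^2d)$ cannot weakly distinguish it from data with independent labels [1, Theorem 1]. An accurate estimate of $v$ would give a test, by scoring it on fresh samples. A smaller sample exponent in Corollary 1 would therefore beat the low-degree threshold, already for independent Gaussian noise. We do not claim that the error exponent $1/(2k)$ is optimal.

## 4 Nearly Lossless Subspaces

Condition (1) is exact. At fixed accuracy it can be relaxed, and A3 can be dropped, at the price of lighter tails and an unspecified polynomial sample size. Choose an optimal coupling for each pair of classes, and put
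$$C_\infty=\sum_{c<c'}\mathbb E(X^c-X^{c'})(X^c-X^{c'})^T,\qquad \tau=\operatorname{tr}C_\infty-\max_PJ_b(P).$$
Thus $C_\infty$ is the unregularized between-class scatter in the full space, and $\tau$ is the cost lost by the best projection.

**Theorem 3. (Approximate Losslessness)** *Fix $p$, $N_c$ and $\alpha\in(0,1)$. Assume that $\|u^TX^c\|_{L^j}\le j$ for all unit $u$, all $c$ and all $j\ge1$, and that $\lambda_p(C_\infty)>0$. An algorithm with $d^{O(1)}$ samples and time returns, with probability at least $0.9$, a matrix $\widehat P\in\mathbb O^{d\times p}$ such that*
$$J_b(\widehat P)\ge\max_PJ_b(P)-C\sqrt{\frac{\tau+\alpha}{\lambda_p(C_\infty)}}-\alpha,$$
*where $C$ depends only on $p$ and $N_c$.*

Mueller and Jaakkola [12] noted that a semidefinite relaxation is nearly tight in the large-sample limit when one direction carries almost all of the distance. We obtain a polynomial sample size by using a moment relaxation of optimal transport, of the kind studied in [13].

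## 5 Conclusion

Under a moment bound and a separation margin at order $k$, a lossless discriminative subspace can be recovered in polynomial time with the sample exponent known for Gaussian noise, however the noise depends on the signal. The results are theoretical, and we report no experiments. It remains open to remove the branching for $p>1$ and to reach the minimax error rate efficiently.

## 6 Proof of Theorem 1. (Recovery)

Throughout, $q\ge4k$ is large in terms of $k$ and $\eta$, and $n$ is large in terms of all fixed parameters.

**Definitions.** For $a=(c,c',j)$, let $(y,x)$ be a signed sample from the pair $(c,c')$, and let $T_a=\mathbb E[y\,x^{\otimes j}]$. This is half the difference of the two moment tensors. We regard it as a symmetric multilinear form and write $T_a(u)=T_a(u,\dots,u)$. By A2, $T_a$ vanishes on $\mathcal V^\perp$. By A1, its values on unit vectors are at most $1$ in absolute value.

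For $G\in\mathbb R^{d\times m}$ with $\|G\|\le1$, put $T_a^G(u)=T_a(Gu)$, and let $F_a$ be the $m\times m^{j-1}$ unfolding of this tensor. Then
$$A(G):=\mathbb E\widehat A(G)=\sum_aF_aF_a^T,\qquad \Phi(G):=\operatorname{tr}A(G)=\sum_a\|T_a^G\|_F^2 .$$
There are two noise levels,
$$\nu=\nu_m=m^{k/2}/n,\qquad f=f_m=\sqrt m\,\nu_m .$$
The vector $z=G^Tx$ satisfies A1. Hence $|z|$ and $z^Tz'$, for an independent copy $z'$, have $L^q$ norm at most $\sqrt m$.

The proof uses four lemmas. In the first two, $G$ is independent of the batch.

**Lemma 1.** *$\mathbb E\|\widehat A(G)-A(G)\|_F^2\le C\big(f^2+f\,\Phi(G)\big)$.*

*Proof.* Fix $a$, write $F=F_a$, and put $\phi=z^{\otimes(j-1)}$ and $Z_i=y_iz_i\phi_i^T$. The corresponding term of (2) is
$$\widehat A_a=FF^T+\Xi F^T+F\Xi^T+D,\tag{3}$$
where
$$\Xi=\frac1n\sum_i(Z_i-F),\qquad D=\frac1{n(n-1)}\sum_{i\ne l}(Z_i-F)(Z_l-F)^T .$$
Let $S=\mathbb E Z_1^TZ_1$. Hölder's inequality gives
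$$\|S\|_F^2=\mathbb E|z|^2|z'|^2(z^Tz')^{2j-2}\le m^{k+1}.$$
Thus $\mathbb E\|\Xi F^T\|_F^2\le\operatorname{tr}(FSF^T)/n\le f\|F\|_F^2$. Terms of $D$ with different unordered index pairs are orthogonal in $L^2$, so
$$\mathbb E\|D\|_F^2\le\frac{2\,\mathbb E\|Z_1Z_2^T\|_F^2}{n(n-1)}=\frac{2\|S\|_F^2}{n(n-1)}\le4f^2 .$$
Sum over the finitely many $a$. □

This error is small only when $n\gg m^{(k+1)/2}$. The next lemma gains a factor $\sqrt m$ by bounding $\widehat A$ from below only.

**Lemma 2.** *Suppose $m^{k/2}\le n$. With probability at least $1-n^{-\eta/2}$, for all $a$ and all unit $w,u\in\mathbb R^m$,*
$$T_a^G(w,u,\dots,u)^2\le8\,w^T\widehat A(G)w+n^\eta\nu .$$

*Proof.* Write $s\lesssim t$ for $s\le Cn^{C_k/q}t$, where $C_k$ depends only on $k$. This notation absorbs powers of $\log n$. Put $\ell=q/k\ge4$, and note that $m\le n$.

*Truncation.* Replace $z$ by $0$ when $|z|^2>mn^{4/q}$, an event of probability at most $n^{-2}$. The batch is unchanged with probability $1-C/n$. Assumption A1 still holds, and $T_a^G(w,u,\dots,u)$ changes by at most $1/n$. We work with the truncated variables until the last step, so $|z|^2\lesssim m$.

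*A matrix inequality.* For independent centered $d_1\times d_2$ matrices $S_i$, [20] gives
$$\mathbb E\Big\|\sum S_i\Big\|^2\le C\log^2(d_1+d_2)\Big(\Big\|\sum\mathbb ES_iS_i^T\Big\|+\Big\|\sum\mathbb ES_i^TS_i\Big\|+\mathbb E\max_i\|S_i\|^2\Big).$$
Let $g=g(y,z)$ be a vector of dimension at most $n^2$. We have
$$\|\mathbb E|z|^2gg^T\|\lesssim m\|\mathbb Egg^T\|,\qquad \mathbb E\max_i|z_i|^2|g_i|^2\lesssim m\|g\|_{L^\ell}^2 .$$
For unit $w$, splitting at $|w^Tz|=n^{4/q}$ and applying Hölder's inequality gives $\mathbb E|g|^2(w^Tz)^2\lesssim\mathbb E|g|^2+\|g\|_{L^\ell}^2/n$. Therefore
$$\mathbb E\Big\|\frac1n\sum_iy_iz_ig_i^T-\mathbb E\,yzg^T\Big\|^2\lesssim\frac{\mathbb E|g|^2+m\|\mathbb Egg^T\|}n+\frac{m\|g\|_{L^\ell}^2}{n^2}.\tag{4}$$

*Splitting the kernel.* Fix $a$, and define
$$\Sigma=\mathbb E\phi\phi^T,\quad \sigma=m^{k/2-1},\quad \Gamma=(I+\Sigma/\sigma)^{-1},\quad \psi=\Gamma^{1/2}\phi,\quad \Omega=\mathbb E\psi\psi^T=\Gamma\Sigma .$$
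These objects appear only in the analysis. By A1, $\phi^T\Sigma\phi=\mathbb E_{z'}(z^Tz')^{2j-2}\lesssim m^{k-1}$ pointwise. Since $0\preceq I-\Gamma\preceq\Sigma/\sigma$, we obtain
$$\|\Omega\|\le\sigma,\quad \psi^T\Omega\psi\lesssim m^{k-1},\quad \phi^T(I-\Gamma)\phi\lesssim m^{k/2},\quad \|\psi^T\psi'\|_{L^\ell}\lesssim m^{k/2}.\tag{5}$$
The last bound follows from the third and the identity
$$(z^Tz')^{j-1}=\phi^T(I-\Gamma)\phi'+\psi^T\psi'.$$

This identity also splits $\widehat A_a$ into two matrices. The first becomes positive semidefinite when its terms with $i=l$ are restored. It is therefore at least $-\zeta_1I$, where
$$\zeta_1\lesssim\nu\Big\|\frac1n\sum_i z_iz_i^T\Big\|.$$
By (4) with $g=yz$, we have $\mathbb E\zeta_1\lesssim\nu$.

The second matrix has the decomposition (3), now with $Z_i=y_iz_i\psi_i^T$ and $F=\mathbb EZ_1$. We use $F,\Xi,D$ in this sense for the rest of the proof.

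*The linear term.* Put $M=(FF^T+\nu I)^{-1/2}F$ and $g=M\psi\in\mathbb R^m$. Since $\|M\|\le1$, we have $\|\mathbb Egg^T\|\le\sigma$ and $\mathbb E|g|^2\le m\sigma$. Cauchy–Schwarz and A1 give $|F\psi|^2\le\psi^T\Omega\psi$, so $|g|^2\lesssim m^{k-1}/\nu$. By (4),
$$\mathbb E\|\Xi M^T\|^2\lesssim \frac{m\sigma}n+\frac{m^k}{\nu n^2}=2\nu .$$
For every unit $w$,
$$2|w^T\Xi F^Tw|\le\tfrac12\big(|F^Tw|^2+\nu\big)+2\|\Xi M^T\|^2 .$$

*The quadratic term.* By decoupling [2, Theorem 3.1.1], $\mathbb E\|D\|$ is at most a constant times the same expectation with $Z_l$ replaced by an independent copy $Z_l'$. Let $\Xi'$ be the centered average of these copies. Restoring the diagonal gives
$$\mathbb E\|D\|\le C\,\mathbb E\|\Xi\Xi'^T\|+\frac C{n^2}\mathbb E\Big\|\sum_i(Z_i-F)(Z_i'-F)^T\Big\|_F .$$
By independence and (5), the last term is $\lesssim m^{(k+1)/2}n^{-3/2}\le\nu$.

Condition on $\Xi'$ and apply (4) with $g=\Xi'\psi\in\mathbb R^m$. Taking expectations yields
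$$\mathbb E\|\Xi\Xi'^T\|^2\lesssim\frac mn\,\mathbb E\|\Xi'\Omega^{1/2}\|^2+\frac m{n^2}\big(\mathbb E|\Xi'\psi|^\ell\big)^{2/\ell}.$$
Another application of (4), with $g=\Omega^{1/2}\psi$, gives $\mathbb E\|\Xi'\Omega^{1/2}\|^2\lesssim m^{k-1}/n$.

For the other term we use Rosenthal's inequality in Hilbert space [16]: independent centered vectors $\xi_i$ satisfy
$$\mathbb E\Big|\sum\xi_i\Big|^\ell\le C_\ell\Big[\Big(\sum\mathbb E|\xi_i|^2\Big)^{\ell/2}+\sum\mathbb E|\xi_i|^\ell\Big].$$
Apply it conditionally on $\psi$, average over $\psi$, and use (5):
$$\big(\mathbb E|\Xi'\psi|^\ell\big)^{2/\ell}\lesssim\frac{m^k}n+\frac{m^{k+1}}{n^2}\le2m^{k-1}.$$
Hence $\mathbb E\|\Xi\Xi'^T\|^2\lesssim\nu^2$, and $\mathbb E\|D\|\lesssim\nu$.

*Conclusion.* We have shown that $\widehat A_a\succeq\frac12FF^T-\zeta_aI$, with $\zeta_a\ge0$ and $\mathbb E\zeta_a\lesssim\nu$. For unit $u$,
$$|\Gamma^{-1/2}u^{\otimes(j-1)}|^2=1+\mathbb E(u^Tz)^{2j-2}/\sigma\le2 .$$
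The square of the truncated tensor at $(w,u,\dots,u)$ is therefore at most
$$2|F^Tw|^2\le4\big(w^T\widehat A(G)w+\zeta\big),\qquad \zeta=\sum_a\zeta_a .$$
Undoing the truncation gives the bound $8w^T\widehat A(G)w+8\zeta+2/n^2$. Markov's inequality completes the proof once $C_k/q\le\eta/4$. □

The third lemma is deterministic. It will show that tensors vanishing on $W^\perp$ reveal at least one direction of $W$ through their leading singular vectors.

**Lemma 3.** *Let $S_a$ be symmetric tensors of orders between $1$ and $k$ that vanish on $W^\perp$, where $\dim W\le p$. Let $A_S$ be the sum of the matrices $FF^T$ over their unfoldings $F$. If every unit vector of $W$ has distance at least $\epsilon\in(0,1)$ from a subspace $Y$, then*
$$\operatorname{tr}A_S\le pk^2(2/\epsilon)^{2k}\,\|\Pi_{Y^\perp}A_S\Pi_{Y^\perp}\|.$$

*Proof.* Let $W'=\Pi_{Y^\perp}W$. The map $\Pi_W:W'\to W$ is the adjoint of $\Pi_{Y^\perp}:W\to W'$, so it has an inverse of norm at most $1/\epsilon$. Let $E$ be $\Pi_W$ followed by this inverse. Then $E$ maps into $W'$ and $I-E$ maps into $W^\perp$. Both have norm at most $2/\epsilon$.

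By polarization, $S_a$ becomes zero when $I-E$ is applied in every slot. Telescoping gives
$$S_a=\sum_{i=1}^jS_a(I,\dots,I,E,I-E,\dots,I-E),$$
with $E$ in slot $i$. By symmetry, each term has Frobenius norm at most $(2/\epsilon)^k\|\Pi_{W'}F\|_F$. Square, sum over $a$, and use $\dim W'\le p$. □

The last lemma finds a node at which the tensors have been reduced to the noise level $f$, while the directions on which the classes agree have hardly been distorted.

**Lemma 4.** *Let $U\in\mathbb O^{d\times m}$ be independent of the batches of Algorithm 1, let $m^{k/2}\le n$, and put $V=U^T\mathcal V$. With probability at least $1-n^{-\eta/2}$, some node $L$ satisfies*
$$\Phi(UL)\le n^\eta f,\qquad |L^{-1}z|\le n^\eta|z|\quad\text{for all }z\in V^\perp.\tag{6}$$

*Proof.* The tensors $T_a^U$ vanish on $V^\perp$. We construct one path from the root, stopping as soon as $\Phi(UL)\le n^\eta f$. The node at depth $t$ will depend only on the first $t$ batches.

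*Choosing a child.* Suppose that $\Phi=\Phi(UL)>n^\eta f$. By Lemma 1, except with conditional probability $Cn^{-\eta}$,
$$\|\widehat A(UL)-A(UL)\|\le\Phi/(2b).$$
Let $B=L^TP_V$, where $P_V$ is an orthonormal basis of $V$. The right singular vectors of $B$ split $V$ orthogonally into $V_1$ and $V_2$, corresponding to singular values greater than $n^{-2}$ and at most $n^{-2}$. Put
$$W=L^TV_1,\qquad S_a(u)=T_a^U\big((I-\Pi_{V_2})Lu\big).$$
Each $S_a$ vanishes on $W^\perp$. Since $\|T_a^U\|_F\le m^{k/2}\le n$ and $\|\Pi_{V_2}L\|\le n^{-2}$, we have $\|S_a-T_a^{UL}\|_F\le k/n$.

As $\Phi>1/n$, both $\|A_S-A(UL)\|$ and $|\operatorname{tr}A_S-\Phi|$ are at most $C\Phi/\sqrt n$. Thus $\operatorname{tr}A_S>0$ and $\|\widehat A(UL)-A_S\|\le\operatorname{tr}A_S/b$. For the leading eigenspace $Y$, Weyl's inequality and $\lambda_{b+1}(A_S)\le\operatorname{tr}A_S/b$ give
$$\|\Pi_{Y^\perp}A_S\Pi_{Y^\perp}\|\le3\operatorname{tr}A_S/b .$$
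This bound is trivial when $m\le b$.

By the choice of $b$, the conclusion of Lemma 3 fails. The smallest angle between $W$ and $Y$ therefore has sine less than $\epsilon$. Some net vector $h$ is then within $2\epsilon$ of $W$, and we follow the first such child.

*Length of the path.* The step replaces $B^TB$ by $B^TB-\frac34B^Thh^TB$. Since $B(B^TB+n^{-4}I)^{-1}B^T\succeq\frac12\Pi_W$, it multiplies $\det(B^TB+n^{-4}I)$ by at most
$$1-\tfrac38(1-4\epsilon^2)\le\tfrac23 .$$
This determinant starts at most at $2^p$ and never falls below $n^{-4p}$. The path therefore stops before depth $H$. The total failure probability is at most $CHn^{-\eta}\le n^{-\eta/2}$.

*Distortion.* For $z\in V^\perp$, the vector $z'=L^{-1}z$ is orthogonal to $L^TV\supseteq W$. Hence $|h^Tz'|\le2\epsilon|z'|$. A step replaces $z'$ by $(I+hh^T)z'$, whose squared norm is
$$|z'|^2+3(h^Tz')^2\le(1+12\epsilon^2)|z'|^2.$$
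Over the whole path, the norm grows by a factor of at most $e^{6\epsilon^2H}\le n^\eta$. □

*Proof of Theorem 1.* We may assume $n^\delta\nu_d^{1/(2k)}\le1$, since otherwise every $P$ satisfies the claim. In particular, $d^{k/2}\le n$. Put $\theta=n^{2\eta}\nu_d^{1/(2k)}\le n^{-\eta}$.

We show by induction that after round $t$ the set $\mathcal U$ contains a matrix $U$, chosen using only the batches seen so far, with $m$ columns and
$$\|(I-UU^T)P^*\|\le t\theta,\qquad m\le dn^{-t\eta}+2H.\tag{7}$$
This holds for $t=0$.

Given (7), the space $V=U^T\mathcal V$ has dimension $p$. For each unit $v\in V$, the vector $Uv$ is within $2t\theta$ of a unit vector of $\mathcal V$. The forms $T_a$ are $k$-Lipschitz on the unit ball. So A3 and homogeneity give
$$\max_a|T_a^U(v)|\ge\tfrac\gamma4|v|^k\qquad(v\in V,\ |v|\le1).\tag{8}$$

Take the node $L$ from Lemma 4, and consider the additional batch of this round. By Lemma 1, $\|\widehat A(UL)\|_F\le2n^\eta f$ except with probability $Cn^{-\eta}$. Let $w$ be any unit vector orthogonal to the range of $Q$. It is orthogonal to the $\lfloor mn^{-\eta}\rfloor$ leading eigenvectors, so
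$$w^T\widehat A(UL)w\le\frac{2n^\eta f}{\sqrt{mn^{-\eta}}}=2n^{3\eta/2}\nu_m .$$
On the event of Lemma 2, it follows that
$$|T_a^{UL}(w,u,\dots,u)|\le n^\eta\sqrt{\nu_d}\,|u|^{j-1}\quad\text{for all }a\text{ and }u.\tag{9}$$

Write $w=v+z$ with $v\in V$ and $z\in V^\perp$, and put $z'=L^{-1}z$. Since $w$ is orthogonal to every $h$ on the path, $Lw=w$. Hence $L^{-1}v=w-z'$. Also $T_a^{UL}(-z')=T_a^U(-z)=0$. Therefore
$$T_a^U(v)=j\int_0^1T_a^{UL}(w,\,sw-z',\dots,sw-z')\,ds .$$
By (6), $|z'|\le n^\eta$. Combining (8) and (9) gives
$$\tfrac\gamma4|v|^k\le k(1+|z'|)^{k-1}n^\eta\sqrt{\nu_d}.\tag{10}$$
Thus $|\Pi_Vw|\le Cn^\eta\nu_d^{1/(2k)}\le\theta$ for every such $w$. Equivalently, $\|(I-QQ^T)\Pi_V\|\le\theta$. This proves the first part of (7) for $UQ$, which in particular has at least $p$ columns. The second part holds because $Q$ has at most $mn^{-\eta}+H$ columns.

After $R$ rounds, $m\le2H+1$. In the final tree, Lemma 4 gives a node satisfying (6), and hence $\Phi(UL)\le n^{2\eta}\nu_d$. For unit $v\in V$ we have $|L^{-1}v|\ge1$, so (8) yields
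$$\gamma/4\le\sqrt{\Phi(UL)}\,|L^{-1}v|^k .$$
It follows that $|L^{-1}v|\ge\kappa$, where $\kappa=\big(\gamma/(4n^\eta\sqrt{\nu_d})\big)^{1/k}$. The $p$ largest eigenvalues of $(LL^T)^{-1}$ are therefore at least $\kappa^2$.

Let $Q$ hold their eigenvectors, as in step 3. For unit $z\in V^\perp$,
$$\kappa|Q^Tz|\le|L^{-1}z|\le n^\eta .$$
So the largest angle between the range of $Q$ and $V$ has sine at most $n^\eta/\kappa\le\theta$. Together with (7),
$$\|\sin\Theta(UQ,P^*)\|\le(R+1)\theta\le n^\delta\nu_d^{1/(2k)}.$$
Only one branch was analyzed, so the failure probabilities sum to at most $CRn^{-\eta/2}\le n^{-\delta/10}$. □

## 7 Proof of Corollary 1. (Recovery for WDA)

*Proof.* Let $C_\infty$ be as in Section 4. Projecting the optimal couplings shows that, for every $P$,
$$J_b(P)\le\operatorname{tr}C_\infty-\operatorname{tr}\big((I-PP^T)C_\infty\big).\tag{11}$$
By (1), the last term vanishes at $P^*$. Under each optimal coupling, $X^c-X^{c'}$ therefore lies in $\mathcal V$ almost surely. This proves A2.

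By A1 and Cauchy–Schwarz, for unit $v$ and $j\le k$,
$$|\mathbb E(v^TX^c)^j-\mathbb E(v^TX^{c'})^j|\le k\,\|v^T(X^c-X^{c'})\|_{L^2}.$$
Since the range of $C_\infty$ lies in $\mathcal V$, A3 gives $C_\infty\succeq(\gamma/k)^2P^*P^{*T}$.

Next, $\|(PP^T-QQ^T)X^c\|_{L^2}\le\sqrt{2p}\,\|\sin\Theta(P,Q)\|$, and all projected distances are at most $2\sqrt p$. So $J_b$ is Lipschitz in the subspace distance. With (11), we obtain
$$(\gamma/k)^2\|\sin\Theta(P,P^*)\|^2\le J_b(P^*)-J_b(P)\le C\|\sin\Theta(P,P^*)\|.\tag{12}$$
This proves uniqueness.

A law on $\mathbb R^p$ with bounded eighth moment has expected squared $W_2$ distance at most $Cn^{-2/\max(p,4)}\log n$ from its empirical measure [6, Theorem 1]. For fixed $P$, one batch therefore estimates $J_b(P)$ within $Ce_n$ with probability at least $0.9$. The median fails with probability $e^{-\Omega(\log^2n)}$, which permits a union bound over the list.

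By Theorem 1 and (12), some member of the list has $J_b\ge J_b(P^*)-Ce_n$. The same then holds for $\widehat P$, with a larger constant. The remaining claims follow from (12) and (1). □

## 8 Proof of Theorem 2. (One Direction)

*Proof.* We may assume $\alpha\le\min\{1/2,\gamma/(8k)\}$. Put $\epsilon'=\alpha/R$ and $b'=\lceil4k^2(2/\epsilon')^{2k}\rceil$. We show that each round increases $|(I-UU^T)P^*|$ by at most $\epsilon'$, with probability tending to one. While this distance is at most $\alpha$, (8) holds for the line $V=U^T\mathcal V$.

If $\Phi(U)\le n^\eta f$, the argument leading to (10) applies with $L=I$ and $|z'|\le1$. Since $\nu_d\le n^{-\delta}$, the right side of (10) is $O(n^{-\delta/6})$. The loss in this round therefore tends to zero.

If $\Phi(U)>n^\eta f$, Lemma 1 gives $\|\widehat A(U)-A(U)\|\le\Phi(U)/b'$ with probability tending to one. On the complement of the $b'$ leading eigenvectors, the quadratic form of $A(U)$ is then at most $3\Phi(U)/b'$. Lemma 3 with $W=V$ shows that the unit vector spanning $V$ is within $\epsilon'$ of their span.

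After $R$ rounds, the dimension is at most $\max(b',d/n)=b'$. The net has constant size and contains a vector within $3\alpha$ of $P^*$. The scoring argument of Section 7 gives the bound for $\widehat P$. Each round costs $O(n^2d)$, and one-dimensional transport costs are computed by sorting. □

## 9 Proof of Theorem 3. (Approximate Losslessness)

We need convergence of the moment relaxation, uniformly over the marginals.

**Lemma 5.** *For every $p$ and $\alpha>0$ there are $K$ and $\beta>0$ with the following property. Let $\rho,\rho'$ be laws on $\mathbb R^p$ satisfying the tail condition of Theorem 3. Let $\Lambda$ be a linear functional on polynomials in $(s,t)\in\mathbb R^{2p}$ of degree at most $2K$, with $\Lambda(1)=1$ and $\Lambda\ge0$ on squares. If its moments in $s$ alone and in $t$ alone are within $\beta$ of those of $\rho$ and $\rho'$, then*
$$\Lambda(|s-t|^2)\ge W_2^2(\rho,\rho')-\alpha.$$

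*Proof.* Otherwise, take counterexamples with $K\to\infty$ and $\beta\to0$. Along a subsequence, the two laws converge in $W_2$ and in every moment. Cauchy–Schwarz bounds each mixed moment of $\Lambda$ by marginal ones. Along a further subsequence, $\Lambda$ therefore converges on every polynomial.

The limit is nonnegative on squares. In each coordinate, its moments $m_{2j}$ satisfy Carleman's condition $\sum_jm_{2j}^{-1/(2j)}=\infty$. By Nussbaum's theorem [18, Chapter 14], such a functional is integration against a unique measure. Its marginals are the two limit laws, by the same uniqueness. It is thus a coupling whose cost is at least $\alpha$ below the optimum, a contradiction. □

*Proof of Theorem 3.* Take $K,\beta$ from Lemma 5 for accuracy $\alpha/N_c^2$. With $Cd^{2K}$ samples, all empirical class moment tensors of order at most $2K$ are within $\beta/4$ of their means in Frobenius norm, with probability at least $0.95$.

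Enumerate a constant-size grid of possible values for the moments of $P^TX^c$ of degree at most $2K$, with spacing $\beta/4$. For each grid point, seek a degree-$4K$ pseudo-expectation $\widetilde{\mathbb E}$ in the entries of $P$. This is a normalized linear functional that is nonnegative on squares and respects $P^TP=I$. Require its values on the empirical projected moments to be within $\beta/2$ of the grid point.

This is a semidefinite program of polynomial size. When it is feasible, add to a list the matrix of $p$ leading eigenvectors of $M=\widetilde{\mathbb E}PP^T$. Return the member with the largest score.

Let $P^*$ maximize $J_b$, and consider the grid point nearest to its projected moments. Evaluation at $P^*$ is feasible. For any feasible solution, the pseudo-expectation of a tensor product of at most $2K$ columns of $P$ has Frobenius norm at most $1$, by Cauchy–Schwarz. Its population projected moments are therefore within $\beta$ of those of $P^*$.

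For each optimal coupling, apply Lemma 5 to
$$\Lambda(g)=\widetilde{\mathbb E}\,\mathbb E\,g(P^TX^c,P^TX^{c'}).$$
Summing over pairs gives $\operatorname{tr}(MC_\infty)\ge J_b(P^*)-\alpha$, that is,
$$\operatorname{tr}\big((I-M)C_\infty\big)\le\tau+\alpha .$$

Since $I-PP^T=(I-PP^T)^2$ under the constraint, we have $0\preceq M\preceq I$ and $\operatorname{tr}M=p$. All but the $p$ largest eigenvalues of $M$ are then at most $p/(p+1)$. So its leading eigenvectors $P_M$ satisfy $I-P_MP_M^T\preceq(p+1)(I-M)$. Together with (11), this shows that both $P=P_M$ and $P=P^*$ obey
$$\operatorname{tr}\big((I-PP^T)C_\infty\big)\le(p+1)(\tau+\alpha).$$

The left side is at least $\lambda_p(C_\infty)\|\sin\Theta(P,P_\infty)\|^2$, where $P_\infty$ holds $p$ leading eigenvectors of $C_\infty$. By the triangle inequality,
$$\|\sin\Theta(P_M,P^*)\|\le2\sqrt{(p+1)(\tau+\alpha)/\lambda_p(C_\infty)}.$$
As in Section 7, $J_b$ is Lipschitz in this distance. A large enough batch size makes every score accurate to $\alpha/2$ with probability at least $0.95$, and the theorem follows. □
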